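# ON THE GLOBAL UNIQUE SOLVABILITY OF QUADRATIC COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

A complementarity problem is called globally uniquely solvable (GUS) when each choice of the constant term gives exactly one solution. For affine mappings the signs of the principal minors decide this property. We ask up to what degree signs of minors still suffice, with no growth condition.

A quadratic mapping is shown to yield a GUS problem whenever the Jacobians of its principal subfunctions are positive. The quadratic GUS problems are characterized by these Jacobians together with one test vector. The proofs rest on a global inversion theorem: a continuous, locally univalent mapping of $\mathbf R^n$ into itself, which is quadratic on each of finitely many polyhedra covering the space, is a homeomorphism onto $\mathbf R^n$.

Positivity of these Jacobians suffices for all polynomial mappings of degree at most $d$ in $n$ variables exactly when $n=1$, or $d\le2$, or $(n,d)=(2,3)$. These are also exactly the cases in which uniqueness for every constant term implies existence.

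## 1. Introduction

Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous and let $q\in\mathbf R^n$. Our subject is the following problem.

**Problem 1.1** (The complementarity problem CP$(f,q)$). Find $x\ge0$ with $f(x)+q\ge0$ and $x^{\mathrm T}[f(x)+q]=0$.

Following Megiddo and Kojima [11], we say that $f$ has the *GUS property* if CP$(f,q)$ has exactly one solution for each $q$. The affine case was settled by Samelson, Thrall and Wesler [17].

**Theorem 1.2** (The linear case). *The mapping $f(x)=Ax+b$ has the GUS property if and only if every principal minor of $A$ is positive.*

For $S\subset N=\{1,\dots,n\}$, let $\mathbf R^S_+$ be the face of $\mathbf R^n_+$ on which the coordinates outside $S$ vanish. Let $J_S(x)$ be the principal minor of the Jacobian matrix $f'(x)$ indexed by $S$, with $J_\emptyset=1$. On $\mathbf R^S_+$ this is the Jacobian of the *principal subfunction* $(f_i)_{i\in S}$ restricted to that face. A natural nonlinear form of the condition in Theorem 1.2 is
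$$J_S(x)>0\qquad\text{for all } S\subset N,\ x\in\mathbf R^S_+.\tag{1.1}$$
We also use the extension
$$F(z)=f(z^+)+z^-,\qquad z_i^+=\max(z_i,0),\quad z^-=z-z^+.\tag{1.2}$$
The next theorem is contained in [11, Theorems 2.3 and 4.1]. Here *univalent* means one-to-one, and *norm-coercive* means that $\|F(z)\|\to\infty$ as $\|z\|\to\infty$.

**Theorem 1.3** (Megiddo and Kojima's conditions). *A continuous $f$ has the GUS property if and only if $F$ is locally univalent and norm-coercive. A differentiable $f$ with the GUS property satisfies the nonstrict form of* (1.1).

Megiddo and Kojima asked for strict inequalities on Jacobians that are sufficient and whose nonstrict form is necessary [11, Section 7]. Their examples show that (1.1) guarantees neither existence nor uniqueness. The sufficient conditions of Cottle [4], of Moré [12] and of [11, Theorem 3.4] all impose uniform bounds, which keep solutions from escaping to infinity. For polynomial mappings Gowda [8, Theorem 6.1] obtains the same effect from a hypothesis on the leading term.

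**Theorem 1.4** (Gowda's condition). *Let $f$ be a nonconstant polynomial mapping with leading homogeneous part $f^\infty$, and suppose that zero is the only solution of* CP$(f^\infty,0)$. *If* CP$(f,q)$ *has at most one solution for each $q$, then $f$ has the GUS property.*

Gowda notes that the hypothesis on $f^\infty$ can be dropped for homogeneous $f$, and leaves the general case open.

The counterexamples in [11, Examples 6.5–6.7] are all built from exponentials. This suggests a question that does not seem to have been raised: *for which degrees does* (1.1) *by itself imply the GUS property?* We give the complete answer.

**Theorem 1.5.** *Let $n,d\ge1$, and let $f$ range over the polynomial mappings $\mathbf R^n\to\mathbf R^n$ of degree at most $d$. The following are equivalent.*

(i) *Every $f$ satisfying* (1.1) *has the GUS property.*

(ii) *Every $f$ for which* CP$(f,q)$ *has at most one solution for each $q$ has the GUS property.*

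(iii) *Every $f$ whose extension $F$ is locally univalent has the GUS property.*

(iv) *$n=1$, or $d\le2$, or $(n,d)=(2,3)$.*

The main case is $d=2$ with $n$ arbitrary. There (1.1) is a condition of the kind requested in [11], and both the coercivity in Theorem 1.3 and the hypothesis on $f^\infty$ in Theorem 1.4 can be omitted.

Section 3 proves the underlying theorem on piecewise quadratic mappings. Two special cases are classical. One is that of piecewise affine mappings (see [19]). The other is that of a single quadratic mapping with nonvanishing Jacobian on all of $\mathbf R^n$. Such a mapping is univalent, by the midpoint argument familiar from Wang's theorem [20], and is then onto, by the theorem of Białynicki-Birula and Rosenlicht [2]. The latter theorem holds in every degree, but it fails for piecewise polynomial mappings (Examples 6.3 and 6.4), so a different argument is needed.

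We study the inverse images of hyperplanes. This idea is due to Nollet and Xavier [14] and to Balreira [1], who proved that a local diffeomorphism of $\mathbf R^n$ is bijective if all these inverse images are nonempty and acyclic. Our mappings are nonsmooth and may be branched. We therefore work with weighted Euler characteristics and use Schapira's inversion argument for the Radon transform [18].

Section 4 characterizes the quadratic GUS problems and treats variational inequalities on polyhedra. Section 5 completes the proof of Theorem 1.5, using examples from Section 6.

## 2. Preliminaries

*Quadratic* always means polynomial of degree at most two. A quadratic mapping $h$ satisfies
$$h(x+v)-h(x-v)=2h'(x)v.\tag{2.1}$$
Polyhedra are closed and convex. A continuous mapping $H:\mathbf R^n\to\mathbf R^n$ is *piecewise quadratic* if $\mathbf R^n$ is the union of finitely many $n$-dimensional polyhedra, the *pieces*, on each of which $H$ agrees with a quadratic mapping.

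If $f$ is quadratic, then $F$ is piecewise quadratic, with the orthants
$$Q^S=\{z:\ z_i\ge0\ (i\in S),\ z_i\le0\ (i\notin S)\}$$
as pieces. The Jacobian of $F$ in the interior of $Q^S$ is $J_S(z^+)$. For any $f$, the mapping $z\mapsto z^+$ is a bijection from $F^{-1}(-q)$ onto the solution set of CP$(f,q)$.

The following lemma is a form of Robinson's criterion for strong regularity [15]. We include its short proof.

**Lemma 2.1.** *Let $f$ be continuously differentiable. If $J_S(z^+)>0$ for every $S$ with $z\in Q^S$, then $F$ is univalent near $z$. In particular,* (1.1) *implies that $F$ is locally univalent.*

**Proof.** For $u,v$ near $z$ we have $u^+-v^+=\Delta(u-v)$, where $\Delta$ is diagonal with entries in $[0,1]$, and $\Delta_{ii}$ is $1$ if $z_i>0$ and $0$ if $z_i<0$. Thus
$$F(u)-F(v)=(A\Delta+I-\Delta)(u-v),$$
where $A$ is the mean of $f'$ over the segment from $v^+$ to $u^+$. The determinant of $A\Delta+I-\Delta$ is affine in each $\Delta_{ii}$. It is therefore a convex combination of the principal minors of $A$ indexed by the sets $S$ with $z\in Q^S$. These are positive, because $A$ is close to $f'(z^+)$. ∎

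We use the following facts about the Brouwer degree of a continuous $H:\mathbf R^n\to\mathbf R^n$ (see [9]). If $x$ is isolated in its fibre, its *index* is $\deg(H,B,H(x))$ for a small open ball $B$ around $x$. For any open ball $B$, the number $\deg(H,B,y)$ is locally constant in $y\notin H(\partial B)$. It is the sum of the indices of the inverse images of $y$ in $B$ when these are finite in number. Where $H$ is smooth with nonzero Jacobian, the index is the sign of the Jacobian. Where $H$ is locally univalent the index is $\pm1$, and it is constant if $H$ is locally univalent everywhere.

We also need integration with respect to the Euler characteristic. Let $\chi$ be the additive Euler characteristic of semialgebraic sets [5, Ch. 4]. It is the usual one on compact sets, and it equals $(-1)^j$ on a nonempty relatively open convex set of dimension $j$. Thus a point, an open interval and a half-open interval have characteristics $1$, $-1$ and $0$.

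A function is *constructible* if it is a finite sum $\psi=\sum m_i\mathbf 1_{A_i}$ with integers $m_i$ and semialgebraic sets $A_i$. Its integral is $\int\psi=\sum m_i\chi(A_i)$. For a continuous semialgebraic mapping $h$ put
$$h_*\psi(y)=\int_{h^{-1}(y)}\psi .$$
The *dual* of $\psi$ is
$$D\psi(x)=\int_{\|x'-x\|<\epsilon}\psi\qquad(\epsilon>0\text{ sufficiently small}).$$
Both functions are constructible, and the following rules hold.

(E1) $\int h_*\psi=\int\psi$.

(E2) If $h$ is proper on the closure of $\{\psi\ne0\}$, then $h_*D\psi=Dh_*\psi$.

(E3) If $\psi$ vanishes outside a bounded set, then $\int D\psi=\int\psi$.

Rule (E1) is the Fubini theorem for $\chi$ [5, Ch. 4]. For (E2) and (E3) see [10, Proposition 1.2 and Corollary 1.3].

## 3. On piecewise quadratic mappings

**Theorem 3.1.** *Let $H:\mathbf R^n\to\mathbf R^n$ be piecewise quadratic, and assume that*

(i) *$H$ is univalent on each piece,*

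(ii) *the Jacobian of $H$ is positive in the interior of each piece.*

*Then the index $\phi(x)$ of $H$ is positive at every point, and there is an integer $k\ge1$ such that*
$$\sum_{H(x)=y}\phi(x)=k\qquad\text{for every }y\in\mathbf R^n.\tag{3.1}$$
*The mapping $H$ is onto and norm-coercive, and $k=(-1)^n\int\phi$. If the pieces are cones with apex at the origin, then $k=\phi(0)$.*

**Proof.** (a) We begin with the local structure of $H$. By (i) the fibres are finite, so $\phi$ is defined everywhere.

The hyperplanes that define the pieces divide $\mathbf R^n$ into finitely many relatively open convex sets, which we call *cells*. A piece that meets a cell contains its closure. The closure of a cell consists of the cell and of cells of lower dimension. By induction on the dimension, the indicator function of a cell is therefore an integer combination of indicator functions of closures of cells.

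Let $x$ lie in the cell $C$. Choose an open ball $B$ around $x$ whose closure $\bar B$ meets only pieces that contain $x$. If $x'\in C\cap B$, then every point of $\bar B$ lies in a common piece with $x'$. By (i), $x'$ is the only point of $\bar B$ with image $H(x')$. So the connected set $H(C\cap B)$ misses $H(\partial B)$, and
$$\phi(x')=\deg(H,B,H(x'))=\phi(x).$$
Hence $\phi$ is constant on each cell, and in particular it is constructible.

Let $V$ be an open ball around $H(x)$ that misses $H(\partial B)$. Then
$$\sum_{x'\in\bar B,\ H(x')=y}\phi(x')=\phi(x)\qquad(y\in V).\tag{3.2}$$
By (ii), the image of the open set $B\cap H^{-1}(V)$ has interior points. The boundaries of the pieces are mapped to a null set, so we may choose $y\in H(B)\cap V$ outside that set. For this $y$ the sum in (3.2) is nonempty and all its terms are $1$. Thus $\phi(x)\ge1$.

(b) We next show that for every constructible $\theta$ on $\mathbf R^n$,
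$$D[\phi\cdot(\theta\circ H)]=\phi\cdot(D\theta\circ H).\tag{3.3}$$
Take $x,B,V$ as in (a), and let $\psi=\phi\cdot(\theta\circ H)\cdot\mathbf 1_{\bar B}$. The left side of (3.3) at $x$ is $D\psi(x)$. By (3.2), $H_*\psi=\phi(x)\theta$ on $V$. The function $D\psi$ vanishes outside $\bar B$, and $x$ is the only point of its fibre in $\bar B$. Therefore (E2) gives
$$D\psi(x)=(H_*D\psi)(H(x))=(DH_*\psi)(H(x))=\phi(x)\,D\theta(H(x)).$$

(c) Fix a unit vector $\nu$, and put
$$g=\nu^{\mathrm T}H,\qquad E(c)=\int_{g=c}\phi .$$
We claim that $E$ is constant.

By (a), $\phi$ is an integer combination of indicator functions of finitely many polyhedra, on each of which $g$ is quadratic. Apply Lemma A.1 of the Appendix to each of them, and let $\Sigma$ be the union of the resulting finite sets.

Let $a$ be any real number. Since $E=g_*\phi$ is constructible, there is an interval $(a,b')$ which misses $\Sigma$ and on which $E$ is constant. Choose $b\in(a,b')$, and let
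$$\psi=\phi\cdot\mathbf 1_{\{a<g\le b\}}.$$
A half-open interval has characteristic zero, so (E1) gives $\int\psi=0$.

By Lemma A.1, for all sufficiently large $r$ the integral of $\phi$ over $\{\|x\|=r,\ g=c\}$ does not depend on $c\in(a,b]$. Applying (E1) in the same way, we find that
$$w(r)=\int_{\|x\|=r}\psi$$
vanishes for large $r$. Now $w=\rho_*\psi$ for the proper mapping $\rho(x)=\|x\|$. From (E1)–(E3),
$$\int D\psi=\int\rho_*D\psi=\int Dw=\int w=\int\psi=0.\tag{3.4}$$

We compute the same integral in a second way. By the definition of $D$, the dual of the indicator function of an open half-space is $(-1)^n$ times the indicator function of its closure. Thus (3.3) gives
$$D\psi=(-1)^n\phi\cdot\mathbf 1_{\{a\le g<b\}},\qquad\text{so that}\qquad\int D\psi=(-1)^n[E(a)-E(b)].$$
By (3.4), $E(a)=E(b)$. Hence $E$ is constant on $[a,b')$. Replacing $\nu$ by $-\nu$ gives the corresponding statement to the left of $a$. So $E$ is locally constant, and the claim follows.

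(d) Let $M=H_*\phi$, which is the left side of (3.1), and let $\tau=\int M=\int\phi$. Since $\int E=\tau$ and $\chi(\mathbf R)=-1$, the constant in (c) is $-\tau$. By (E1), the integral of $M$ over every hyperplane is therefore $-\tau$.

Fix $y^0$. As in [18], we integrate $M(y)$ over
$$\{(\nu,y):\ \|\nu\|=1,\ \nu^{\mathrm T}(y-y^0)=0\}$$
in both orders. The fibre over $\nu$ is a hyperplane. The fibre over $y$ is a sphere, of dimension $n-1$ if $y=y^0$ and $n-2$ otherwise. Write $\sigma_j=1+(-1)^j$ for the characteristic of the $j$-sphere, which is empty for $j=-1$. We obtain
$$-\tau\sigma_{n-1}=\sigma_{n-1}M(y^0)+\sigma_{n-2}\,[\tau-M(y^0)].$$
Since $\sigma_{n-1}+\sigma_{n-2}=2$ and $\sigma_{n-2}-\sigma_{n-1}=2(-1)^n$, this says that $M(y^0)=(-1)^n\tau$. So (3.1) holds with $k=(-1)^n\int\phi$. Taking $y^0=H(0)$ shows that $k\ge1$, and hence $H$ is onto.

(e) Suppose that $\|x^j\|\to\infty$ and $H(x^j)\to y$. Surround the points of $H^{-1}(y)$ by balls as in (a), with disjoint closures. By (3.1) and (3.2), for large $j$ the inverse images of $H(x^j)$ in these balls already have total index $k$. The point $x^j$ lies outside the balls and has positive index, which contradicts (3.1). Thus $H$ is norm-coercive.

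Finally, if the pieces are cones, we may take the cells to be cones. Each cell then has the same characteristic as its intersection with an open ball around $0$. Using (3.3) with $\theta=1$, we get $\int\phi=D\phi(0)=(-1)^n\phi(0)$. So $k=\phi(0)$. ∎

**Theorem 3.2.** *A locally univalent piecewise quadratic mapping $H:\mathbf R^n\to\mathbf R^n$ is a homeomorphism onto $\mathbf R^n$. Its Jacobian is nonzero and of one sign throughout the interiors of the pieces.*

**Proof.** Let $H$ agree with the quadratic mapping $h$ on the piece $P$. Let $v\ne0$ and $x\pm v\in P$. If $h'(x)v=0$, then (2.1) gives $H(x+sv)=H(x-sv)$ for $0<s\le1$, contrary to local univalence at $x$. So $h'(x)v\neq0$.

It follows that $h'$ is nonsingular in the interior of $P$, and by (2.1) that $H$ is univalent on $P$. The index of $H$ is a constant $\pm1$, so the Jacobian has one sign. After composing with a reflection we may assume that the index is $1$. Theorem 3.1 now applies with $k=(-1)^n\chi(\mathbf R^n)=1$. Thus $H$ is a norm-coercive continuous bijection, and hence a homeomorphism. ∎

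**Remark 3.3.** Assumption (i) of Theorem 3.1 is needed on the closed pieces. The mapping $(x_1,|x_1|x_2)$ is univalent, with positive Jacobian, in the interior of each of its two pieces. It omits the point $(0,1)$.

## 4. Necessary and sufficient conditions in the quadratic case

Let $S(x)=\{i:x_i>0\}$. We shall use the following weakening of (1.1), in which each minor is tested only in the relative interior of its face:
$$J_{S(x)}(x)>0\qquad\text{for all }x\in\mathbf R^n_+.\tag{4.1}$$
For affine $f$ this is still the condition of Theorem 1.2. For quadratic $f$ it already gives existence.

**Theorem 4.1.** *Let $f$ be quadratic and satisfy* (4.1), *and let $k$ be the index of $F$ at the origin. Then* CP$(f,q)$ *has at least one and at most $k$ solutions for every $q$, and exactly $k$ for almost every $q$. The solutions remain bounded when $q$ ranges over a bounded set.*

**Proof.** We verify the assumptions of Theorem 3.1 for $F$. Assumption (ii) is (4.1).

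To check (i), let $u,v\in Q^S$ and $F(u)=F(v)$. Put $x=\frac12(u^++v^+)$ and $T=S(x)\subset S$. The vector $u^+-v^+$ vanishes outside $T$, and $f_i(u^+)=f_i(v^+)$ for $i\in T$. By (2.1), the $T$-principal submatrix of $f'(x)$ annihilates the restriction of $u^+-v^+$ to $T$. Since $J_T(x)>0$, we get $u^+=v^+$, and then $u^-=v^-$.

The assertions now follow from Theorem 3.1. If $-q$ lies outside the image of the coordinate hyperplanes, which is a null set, then all its inverse images have index $1$. ∎

**Theorem 4.2.** *Let $f$ be quadratic, and fix any $q^0$ such that all components of $f(0)+q^0$ are positive. The following are equivalent.*

(i) *$f$ has the GUS property.*

(ii) CP$(f,q)$ *has at most one solution for each $q$.*

(iii) *$F$ is locally univalent.*

(iv) *Condition* (4.1) *holds, and zero is the only solution of* CP$(f,q^0)$.

**Proof.** Statement (i) says that $F$ is bijective, and (ii) says that $F$ is univalent. So (i), (ii) and (iii) are equivalent by Theorem 3.2.

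Suppose that they hold. By the same theorem, the Jacobian of $F$ in the interior of each orthant has the sign that it has in $Q^\emptyset$, where it equals $1$. Every $x\ge0$ is $z^+$ for some $z$ interior to $Q^{S(x)}$, so (4.1) holds. Zero solves CP$(f,q^0)$, and (iv) follows.

Conversely, assume (iv). The only inverse image of $-q^0$ is $-f(0)-q^0$. This point is interior to $Q^\emptyset$ and has index $1$. So $k=1$ in (3.1), and Theorem 4.1 gives (i). ∎

The test with $q^0$ cannot be replaced by any further condition on the Jacobians of the principal subfunctions (Example 6.2). It is, however, automatic if the minors are positive at the origin.

**Corollary 4.3.** *Let $f$ be quadratic. If* (4.1) *holds and all principal minors of $f'(0)$ are positive, then $f$ has the GUS property. In particular,* (1.1) *is sufficient for the GUS property, and its nonstrict form is necessary.*

**Proof.** By Lemma 2.1, $F$ is univalent near the origin, so $k=1$ in Theorem 4.1. The necessity is part of Theorem 1.3. ∎

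**Remark 4.4.** Cottle's condition [4] requires all principal minors of $f'(x)$ to lie between $\delta$ and $\delta^{-1}$ on the whole orthant, for some $\delta>0$. For quadratic mappings, mere positivity can replace both bounds. Moreover, $J_S$ may be negative away from its own face (Example 6.1).

Theorem 3.2 applies equally to a nonempty polyhedron $X$ in place of the orthant. The corresponding variational inequality asks for $x\in X$ with $(x'-x)^{\mathrm T}[f(x)+q]\ge0$ for all $x'\in X$. Let $\pi_X$ be the Euclidean projection on $X$. The solutions correspond bijectively to the inverse images of $-q$ under the normal map
$$F_X(z)=f(\pi_X(z))+z-\pi_X(z).$$
For a nonempty face $G$ of $X$, including $X$ itself, let the columns of $Z_G$ be an orthonormal basis of the subspace parallel to $G$. Determinants of order zero are taken to be $1$.

**Theorem 4.5.** *Let $f$ be quadratic and let $X$ be a nonempty polyhedron. The variational inequality has exactly one solution for every $q$ if and only if $F_X$ is locally univalent. This is the case if it has at most one solution for every $q$. It is also the case if*
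$$\det[Z_G^{\mathrm T}f'(x)Z_G]>0\qquad\text{for every nonempty face }G\text{ and every }x\in G.\tag{4.2}$$

**Proof.** The projection $\pi_X$ is piecewise affine [6, Ch. 4], so $F_X$ is piecewise quadratic. The first two assertions follow from Theorem 3.2.

Assume (4.2). Fix $z$, and put $x=\pi_X(z)$ and $A=f'(x)$. There is a face $K$ of the tangent cone of $X$ at $x$ such that $\pi_X(z+v)=x+\pi_K(v)$ for small $v$ [6, Ch. 4]. Each face of $K$ spans the subspace parallel to a face of $X$ containing $x$. Hence the linear mapping $A$ satisfies (4.2) on $K$. Robinson's theorem [16] states that in this situation
$$v\mapsto A\pi_K(v)+v-\pi_K(v)$$
is a homeomorphism with a Lipschitz inverse. The mapping $v\mapsto F_X(z+v)$ differs from it by a term whose Lipschitz constant is arbitrarily small near $v=0$. So $F_X$ is univalent near $z$. ∎

## 5. Mappings of higher degree

Beyond degree two, apart from the one-dimensional case, only one positive result remains.

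**Theorem 5.1.** *Let $f:\mathbf R^2\to\mathbf R^2$ be polynomial of degree at most three. If $F$ is locally univalent, then $f$ has the GUS property.*

**Proof.** (a) Local univalence has the following consequences. The mapping $f$ is not constant on any arc in $\mathbf R^2_+$. Its Jacobian does not take both signs in $\mathbf R^2_+$, since the index of $F$ is constant. Also, $F$ maps no orthant into a line. Hence $1,f_1,f_2$ are linearly independent, and the polynomials $f_1(x_1,0)$ and $f_2(0,x_2)$ are nonconstant. The last fact shows that $F$ is norm-coercive on the three orthants other than $\mathbf R^2_+$.

By Theorem 1.3 it remains to show that $f$ is norm-coercive on $\mathbf R^2_+$. Suppose that it is not. By the curve selection lemma [3], $f$ is bounded on a semialgebraic curve $\gamma\subset\mathbf R^2_+$ tending to infinity. Let $W$ be the space of polynomials of degree at most three that are bounded on $\gamma$. It contains $1,f_1,f_2$.

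Choose affine coordinates $(u,y)$ such that, along $\gamma$, $y\to+\infty$ and $u=o(y)$, with $u\to0$ if $u$ is bounded. The tail of $\gamma$ is the graph of a semialgebraic function $u(y)$. This function is not eventually zero, since $f$ would then be constant on a half-line. After rescaling $u$, its Puiseux expansion gives
$$u\sim y^r,\qquad r<1,\quad r\ne0.$$

In (b) and (c) we construct smooth coordinates $(p,t)$ on an open half-plane, ranging over $p\in\mathbf R$, $t>0$, with two properties. First, the points with $0\le p\le2$ and $t$ sufficiently small lie in $\mathbf R^2_+$. Second, after an invertible affine transformation of the range, the components of $f$ become
$$g=\frac{p-1}{t}+b(p,t),\qquad h=t^j\eta(p)+t^{j+1}c(p,t).\tag{5.1}$$
Here $b,c,\eta$ are polynomials, $j\ge0$, $\eta\not\equiv0$, $\eta(0)=0$, and $\eta$ is linear if $j=0$.

(b) Suppose that $r<0$. Each of the two inequalities defining $\mathbf R^2_+$ has the form $\alpha y+\beta u+\kappa\ge0$ and holds on $\gamma$. So the first nonzero number among $\alpha,\kappa,\beta$ is positive. Hence $\mathbf R^2_+$ contains all points with $y$ large and $u\ge0$ small.

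On $\gamma$ we have $uy^2=o(y^2)$, and all monomials of degree at most three other than $y,uy^2,y^2,y^3$ are $o(y)$. So $y^2$ and $y^3$ occur in no element of $W$. Since $f$ is not constant on the line $u=0$, the monomial $y$ occurs in $f_1$ or $f_2$. It can be cancelled on $\gamma$ only by $uy^2$, so $r=-1$. Consequently $W$ lies in the span of
$$1,\quad uy^2-y,\quad uy,\quad u,\quad u^2y,\quad u^2,\quad u^3 .$$
With $p=uy$ and $t=1/y$, these are
$$1,\quad (p-1)/t,\quad p,\quad pt,\quad p^2t,\quad p^2t^2,\quad p^3t^3 .$$
Normalize the coefficient of $(p-1)/t$ in one component of $f$, and eliminate this term and the constant from the other. This gives (5.1).

(c) Suppose that $0<r<1$. Give the monomial $u^iy^l$ the weight $ir+l$. In a nonconstant element of $W$, the part of highest weight must have coefficient sum zero, so it contains at least two monomials. Among monomials of degree at most three, equal weights occur only in the following cases:

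- $r=\frac13$, for the pair $(u^3,y)$;
- $r=\frac23$, for the pair $(u^3,y^2)$;
- $r=\frac12$, for the pairs $(u^2,y)$, $(u^3,uy)$ and $(u^2y,y^2)$.

In the first two cases $\dim W\le2$. So $r=\frac12$. With $v=y-u^2$, the possible parts of highest weight are the multiples of $v$, $uv$ and $yv$.

Some nontrivial combination of $f_1$ and $f_2$ does not contain $y^2$. Up to a factor and an additive constant, it is either $v+\alpha u$ or $(u+\alpha)v+\beta u^2+\kappa u$. It is bounded on $\gamma$, so in both cases $v=\lambda u+\mu+o(1)$ for some $\lambda,\mu$. Replacing $y$ by $y-\lambda u-\mu$, we may assume that $v\to0$ on $\gamma$.

A nonconstant affine function that is nonnegative on $\gamma$ equals $\alpha u^2+\beta u+\kappa+\alpha v$, where $\alpha u^2+\beta u\to+\infty$. Hence $\mathbf R^2_+$ contains all points with $u$ large and $|v|\le1$.

The ten polynomials
$$1,\ v,\ uv,\ yv,\ u,\qquad u^2,\ u^3,\ y^2,\ uy^2,\ y^3$$
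form a basis of the polynomials of degree at most three. On $\gamma$ the first five are $o(u^2)$, and the last five are asymptotic to $u^2,\dots,u^6$. So $W$ lies in the span of the first five.

Since $f$ is not constant on the parabola $v=0$, the basis element $u$ occurs in $f_1$ or $f_2$. As $1,v,uv$ are $o(u)$, it follows that $yv=au+o(u)$ on $\gamma$ for some $a\ne0$. Thus $W$ lies in the span of $1$, $yv-au$, $uv$ and $v$. With $p=uv/a$ and $t=1/u$ we have
$$yv-au=a\,\frac{p-1}{t}+a^2p^2t^2,\qquad uv=ap,\qquad v=apt .$$
The same elimination as in (b) gives (5.1).

(d) From (5.1),
$$g_ph_t-g_th_p=t^{j-2}\,[\zeta(p)+O(t)],\qquad \zeta=j\eta+(p-1)\eta'.$$
If $j=0$, then $\zeta$ is a nonzero multiple of $p-1$, and it takes both signs on $(0,2)$. If $j\ge1$, then $(p-1)^{j-1}\zeta$ is the derivative of $(p-1)^j\eta$. This last polynomial is nonzero and vanishes at $0$ and $1$, so $\zeta$ takes both signs on $(0,1)$. In either case the Jacobian of $f$ takes both signs in $\mathbf R^2_+$, contrary to (a). ∎

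**Proof of Theorem 1.5.** We first show that (iv) implies (iii). For $d\le2$ this is Theorem 4.2, and for $(n,d)=(2,3)$ it is Theorem 5.1. For $n=1$, local univalence makes $f$ a nonconstant polynomial, so $F$ is norm-coercive and Theorem 1.3 applies.

Statement (iii) implies (i) by Lemma 2.1. It implies (ii) because a univalent mapping is locally univalent.

If (iv) fails, then either $n\ge2$ and $d\ge4$, or $n\ge3$ and $d\ge3$. Take Example 6.3 or Example 6.4 respectively, and put $f_i(x)=x_i$ for the remaining indices. The resulting mapping violates both (i) and (ii). ∎

## 6. Examples

We write $J_{12}$ for $J_{\{1,2\}}$, and similarly for the other minors.

**Example 6.1** (Corollary 4.3 does not follow from the uniform conditions or from Gowda's condition). Let
$$f(x)=(x_1-x_2+x_1x_2,\ \ x_1+2x_2-x_1^2-x_1x_2).$$
Then $J_1(x_1,0)=1$, $J_2(0,x_2)=2$ and $J_{12}=1+x_2+2(x_1-1)^2$. So $f$ has the GUS property. However, $\partial f_2/\partial x_2=2-x_1$ is negative for $x_1>2$. This excludes the conditions of Cottle, of Moré and of [11, Theorem 3.4]. Also $f^\infty(0,1)=0$, so Theorem 1.4 does not apply.

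**Example 6.2** (The Jacobians of the principal subfunctions do not determine the GUS property). Let
$$\begin{aligned}f(x)&=(x_1^2+2x_1x_2-2x_2^2,\ \ x_2^2+2x_1x_2-2x_1^2),\\ \tilde f(x)&=(x_1^2-6x_1x_2+2x_2^2,\ \ x_2^2-6x_1x_2+2x_1^2).\end{aligned}$$
For both mappings,
$$J_1(x_1,0)=2x_1,\qquad J_2(0,x_2)=2x_2,\qquad J_{12}=12(x_1^2-x_1x_2+x_2^2).$$
So both satisfy (4.1). If $x_i$ is the largest coordinate of a nonzero $x\ge0$, then $f_i(x)>0$. Hence zero is the only solution of CP$(f,(1,1))$, and $f$ has the GUS property by Theorem 4.2. In contrast, CP$(\tilde f,(3,3))$ is solved by both $(0,0)$ and $(1,1)$.

**Example 6.3** (Degree four in two variables). Put $y=1+x_2$ and $m=x_1y-1$, and let
$$f_1=ym,\qquad f_2=-ym-x_1-m^2.$$
Then $J_1=y^2$, $J_2(0,x_2)=1$ and
$$J_{12}=1+2m+2m^2y\ \ge\ 1+2m+2m^2\ \ge\ \tfrac12 .$$
So (1.1) holds.

Given $q$ and $x_2$, the first complementarity condition forces
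$$x_1=\max\{0,(y-q_1)/y^2\}.$$
After this substitution $f_2$ is a continuous function of $x_2$. Apart from at most one point, its derivative is $J_{12}/J_1$ where $x_1>0$ and $1$ where $x_1=0$. It is therefore strictly increasing, and CP$(f,q)$ has at most one solution.

For $q=0$ the substitution gives $x_1=1/y$ and $f_2=-1/y<0$. So CP$(f,0)$ has no solution.

**Example 6.4** (Degree three in three variables). Put $y=1+x_3$, $m=x_1y-1$ and $w=x_2-y$, and let
$$f_1=ym,\qquad f_2=w-m,\qquad f_3=-ym-x_1+w^2-2wm .$$
This mapping is cubic, and $J_1=J_{12}=y^2$ and $J_2=1$ everywhere. The remaining minors, on their respective faces, are obtained by row operations from the following expressions for $f_3$.

| $S$ | $f_3$ on $\mathbf R^S_+$ | $J_S$ on $\mathbf R^S_+$ |
|---|---|---|
| $\{3\}$ | $y^2-y$ | $2y-1$ |
| $\{1,3\}$ | $f_1-x_1+y^2$ | $2y^3+2x_1y-1$ |
| $\{2,3\}$ | $f_2^2+y-1$ | $1$ |
| $\{1,2,3\}$ | $f_2^2-f_1-x_1-m^2$ | $1+2m+2m^2y$ |

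All of these minors are at least $\frac12$, so (1.1) holds.

Given $q$ and $x_3$, the first two complementarity conditions force, in turn,
$$x_1=\max\{0,(y-q_1)/y^2\},\qquad x_2=\max\{0,\,y+m-q_2\}.$$
After these substitutions $f_3$ is a continuous, piecewise rational function of $x_3$. Apart from finitely many points its derivative is $J_{S\cup\{3\}}/J_S>0$, where $S=S(x)\cap\{1,2\}$. It is therefore strictly increasing, and CP$(f,q)$ has at most one solution.

For $q=0$ we get $x_1=1/y$, $x_2=y$ and $f_3=-1/y<0$. So CP$(f,0)$ has no solution.

## 7. Concluding remarks

Degree two enters the argument in two places. Identity (2.1) turns nonsingularity of Jacobian matrices into univalence on each orthant. Lemma A.1 keeps the level sets of $\nu^{\mathrm T}F$ from changing at infinity, and takes over the role of a growth assumption. Examples 6.3 and 6.4 show that outside the range of Theorem 1.5(iv), even a uniform positive lower bound in (1.1) does not give existence.

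Two questions are left open. Our polynomial examples satisfying (1.1) lose existence but keep uniqueness, and we have not determined whether (1.1) implies uniqueness for cubic mappings in every dimension. We also do not know the largest value that the number $k$ of Theorem 4.1 can take in dimension $n$. Direct sums of the mapping $\tilde f$ of Example 6.2 show that it is at least $2^{\lfloor n/2\rfloor}$.

## Appendix

The method of testing level sets for tangency to large spheres is standard in the study of polynomials at infinity; see [13]. We use Thom's first isotopy lemma [7, Part I, §1.5] in the following form. *If $Z\subset\mathbf R^n$ is a compact Whitney stratified set, and a smooth function $g$ has no critical value in an open interval $I$ on any stratum, then the sets $Z\cap g^{-1}(c)$, $c\in I$, are homeomorphic to one another.*

**Lemma A.1.** *Let $P\subset\mathbf R^n$ be a polyhedron and let $g$ be a quadratic function. There is a finite set $\Sigma\subset\mathbf R$ with the following property. If $I$ is a bounded open interval disjoint from $\Sigma$, then for all sufficiently large $r$ the number*
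$$\chi(\{x\in P:\ \|x\|=r,\ g(x)=c\})$$
*does not depend on $c\in I$.*

**Proof.** Let $L$ be the affine hull of a face of $P$ of positive dimension. The critical points of $g|_L$, if there are any, form an affine set on which $g$ is constant. So $g|_L$ has at most one critical value. Let $\Sigma$ be the set of these values over all such faces.

For large $r$ the sphere $\|x\|=r$ contains no vertex of $P$ and is transversal to every $L$. Its intersections with the relative interiors of the faces then form a Whitney stratification of its intersection with $P$. By the isotopy lemma, it suffices to show for each $L$ that, when $r$ is large, $g$ has no critical value in $I$ on $L\cap\{\|x\|=r\}$.

Take orthonormal coordinates $\xi$ on $L$, centred at the point of $L$ nearest the origin. Write $g=\frac12\xi^{\mathrm T}A\xi+b^{\mathrm T}\xi+\kappa$ with $A$ symmetric. If the assertion fails, there are points $\xi_j$ and multipliers $\lambda_j$ with
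$$\|\xi_j\|\to\infty,\qquad g(\xi_j)\in I,\qquad A\xi_j+b=\lambda_j\xi_j .$$
Then $\lambda_j\|\xi_j\|^2=2g(\xi_j)-b^{\mathrm T}\xi_j-2\kappa$, so $\lambda_j\to0$.

Denote components in the kernel and in the range of $A$ by one and two primes. We have
$$(A-\lambda_j)\xi_j''=-b'',\qquad b'=\lambda_j\xi_j'.$$
Since $A$ is invertible on its range, the first equation shows that $\xi_j''$ is bounded. Hence $\|\xi_j'\|\to\infty$ and $g(\xi_j)=b'^{\mathrm T}\xi_j'+O(1)$.

If $b'\ne0$, then $\xi'_j$ is parallel to $b'$. So $|g(\xi_j)|\to\infty$, which is impossible because $I$ is bounded. If $b'=0$, then $\lambda_j=0$ for large $j$. So $\xi_j$ is a critical point of $g|_L$ and $g(\xi_j)\in\Sigma$, which is impossible because $I$ misses $\Sigma$. ∎
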